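# CROSSED LOT: FROM ANCHOR COVERAGE TO SHARP RECOVERY RATES FOR HÖLDER DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-anchor linearized optimal transport (MALOT) estimates Wasserstein distances from the transport maps of $K$ anchors, with an error controlled by their covering radius. We determine how far this guarantee can be improved for exact transport maps. We consider densities on $[0,1]^d$, $d\ge2$, that are bounded below and whose even extensions lie in a Hölder ball of non-integer order $s>0$. With $\delta=(\log K)^{-1/d}$, the existing guarantee is $O(\delta^{s+1})$. We prove that the best worst-case error over all anchors and endpoint weights has order $\delta^{\min\{3s+1,\,2s+2\}}$ for distances and $\delta^{2s+2}$ for squared distances. Arbitrary pair-dependent weights do no better when the anchors have bounded densities on the cube. The stored maps can nevertheless be used more efficiently. *Crossed LOT* composes three of them, sending each target through the anchor nearest to the other target, and attains $\delta^{3s+1}$ and $\delta^{4s+2}$. These rates are optimal among all rules that average the costs of $K^{O(1)}$ simultaneous couplings. For Gaussians with covariance eigenvalues bounded above and away from zero, its squared-distance error is of fourth order in the covering radius, with a dimension-free constant.

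## 1 INTRODUCTION

Comparing $n$ distributions in Wasserstein distance takes a quadratic number of transport solves. Linearized optimal transport (LOT) reduces this number to $n$ by mapping one reference onto every distribution and comparing the maps (Wang et al., 2013; Moosmüller & Cloninger, 2023). MALOT uses $K$ references, called anchors, and weights them by their proximity to the two targets (Anonymous, 2027). Its error is at most $2\sqrt{h^2+\tau\log K}$, where $h$ is the covering radius and $\tau$ is a temperature. The same work proves $O(h^2)$ relative error on smooth finite-dimensional families, but for a path metric that the algorithm does not compute.

The covering bound rests on the triangle inequality, and it leaves three questions open. Is the computed dissimilarity more accurate than $h$? Can well-placed anchors serve a family without covering it? Is a weighted average the best use of the stored maps? Table 1 answers these questions for Hölder densities.

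**Table 1:** Worst-case errors on the class $\mathcal F_s$ of Section 2.2, for $d\ge2$, non-integer $s>0$ and $\delta=(\log K)^{-1/d}$. The last three rows are matching upper and lower bounds, up to constants.

| Rule | $\sup(D-W_2)$ | $\sup(D^2-W_2^2)$ |
|---|---|---|
| Previous MALOT guarantee | $O(\delta^{s+1})$ | $O(\delta^{s+1})$ |
| Endpoint weights, any anchors | $\delta^{\min\{3s+1,\,2s+2\}}$ | $\delta^{2s+2}$ |
| Any weights, anchors with bounded density on the cube | $\delta^{\min\{3s+1,\,2s+2\}}$ | $\delta^{2s+2}$ |
| Any weights, any couplings (attained by crossed LOT) | $\delta^{3s+1}$ | $\delta^{4s+2}$ |

One observation underlies both directions. A LOT separation is the cost of a coupling, and its excess over the optimal cost measures how far transport maps are from composing consistently. Crossing two anchors makes this defect a product of two small quantities. Conversely, we build exponentially many densities for which the defect cannot be small on all four sides of any rectangle of pairs.

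Stability theory for one reference bounds the LOT separation by a power of $W_2$ (Delalande & Mérigot, 2023; OpenAI, 2026), whereas we bound their difference as $K$ grows. Simultaneous couplings were studied by Angel & Spinka (2019) and by Li & Anantharam (2019), who showed that a single one has unbounded approximation ratio for the quadratic cost when $d\ge2$. The failure of optimal maps to compose is the holonomy of Otto's geometry (Otto, 2001; Abdelgalil & Georgiou, 2024). Closest to our rectangle estimate is the work of Wang, Zhang & Zhou (2026), who derive a quartic curvature bound for one joint realization of a fixed smooth two-parameter family. Our estimate uses four marginals and is uniform in their spatial frequency, which lets it count couplings. Crossed LOT has the algebraic form of Nyström completion, which Rana et al. (2025) apply to Wasserstein distance matrices. Here that form is applied to the maps themselves.

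**Contributions.**

1. **Construction.** Crossed LOT uses the transports that MALOT already stores. When Brenier potentials are uniformly smooth and strongly convex, its excess cost is bounded by a product of two squared anchor errors.
2. **Sharp recovery rates.** We prove the last three rows of Table 1. The MALOT distance rate changes regime at $s=1$. Crossing improves the distance rate for $s>1$ and the squared-distance rate for every non-integer $s>0$.
3. **Finite data.** On suitable collections of $n$ densities bounded above and below, exact-map MALOT has stress bounded away from zero unless it uses more than $n/4$ anchors.

Section 2 fixes the setting, Section 3 gives the construction and its guarantees, and Section 4 gives the lower bounds. All proofs are in the appendices.

## 2 Linearized Transport as a Coupling

### 2.1 Charts and Weighting Rules

Write $T_{\rho\mu}=\nabla\varphi_{\rho\mu}$ for the Brenier map from an absolutely continuous $\rho$ to $\mu$. For random vectors $X\sim\mu$ and $Y\sim\nu$, define the *excess cost*

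$$\operatorname{ex}(X,Y)=\mathbb E|X-Y|^2-W_2^2(\mu,\nu)\ge0 .$$

A *chart* on a family $\mathcal F$ is a probability space carrying random vectors $X_\mu\sim\mu$ and $Y_\mu\sim\mu$ for every $\mu\in\mathcal F$. Its separation is $L(\mu,\nu)=\|X_\mu-Y_\nu\|_2$. An anchor $\rho$ gives the *LOT chart* $X_\mu=Y_\mu=T_{\rho\mu}(Z)$ with $Z\sim\rho$, whose separation $L_\rho$ is the usual LOT distance. Knothe–Rosenblatt maps and generative models with a shared seed also give charts.

A *rule* with $K$ charts is a dissimilarity

$$D^2(\mu,\nu)=\sum_{k=1}^K w_k(\mu,\nu)L_k^2(\mu,\nu),\tag{1}$$

where $w(\mu,\nu)$ is any probability vector. Choosing the best chart for each pair is allowed. The rule has *endpoint weights* if $w_k(\mu,\nu)=\{\alpha_k(\mu)+\alpha_k(\nu)\}/2$ for some probability vectors $\alpha(\mu)$. Exact-map MALOT has LOT charts and endpoint weights. Every rule satisfies $D\ge W_2$, and we measure its errors by

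$$\mathcal E_1(D)=\sup_{\mu,\nu\in\mathcal F}(D-W_2),\qquad \mathcal E_2(D)=\sup_{\mu,\nu\in\mathcal F}(D^2-W_2^2).$$

A lower bound needs some restriction such as (1), because the maps from a single anchor already determine the measures.

### 2.2 Regular Families and Hölder Densities

Call a family of absolutely continuous measures with finite second moments *$\Lambda$-regular* if its Brenier potentials can be chosen in $C^2(\mathbb R^d)$ with

$$\Lambda^{-1}I\preceq\nabla^2\varphi_{\mu\nu}\preceq\Lambda I,\qquad T_{\nu\mu}=T_{\mu\nu}^{-1},\qquad T_{\mu\mu}=\mathrm{id}.$$

Let $Q=[0,1]^d$ and $B>1$. Extend each density on $Q$ to $\mathbb R^d$ by even reflection in the faces, which makes it $2\mathbb Z^d$-periodic. For $s\ge0$, let

$$\mathcal F_s=\{\text{probability densities }\mu\text{ on }Q:\ \mu\ge1/B,\ \|\mu\|_{C^s(\mathbb R^d)}\le B\}.$$

The norm is the maximum of the supremum norms of the derivatives of order at most $\lfloor s\rfloor$ and, for non-integer $s$, the Hölder seminorms of the top derivatives. For $s<1$ the reflection imposes no boundary condition. For non-integer $s>0$, the class $\mathcal F_s$ is $\Lambda$-regular with $\Lambda=\Lambda(d,s,B)$ (Appendix A.3).

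## 3 Crossed Linearized Optimal Transport

### 3.1 From One Anchor to Two

Suppose that $\rho$ is close to $\mu$ and $\sigma$ is close to $\nu$. We couple the targets along the chain $\mu\to\sigma\to\rho\to\nu$, so that each target is joined to the anchor of the other. The resulting separation is

$$L_{\rho,\sigma}(\mu,\nu)=\|T_{\sigma\mu}-T_{\rho\nu}\circ T_{\sigma\rho}\|_{L^2(\sigma)}.\tag{2}$$

Each ordered pair of anchors defines a chart in this way, and $L_{\rho,\rho}=L_\rho$. The coupling is optimal as soon as either $\mu=\rho$ or $\nu=\sigma$. The next theorem makes this quantitative.

**Theorem 1** (Crossing inequality). *Let $\mu,\nu,\rho,\sigma$ belong to a $\Lambda$-regular family, and write $W=W_2(\mu,\nu)$. Then*

$$L_{\rho,\sigma}^2(\mu,\nu)-W^2\le4\Lambda^7\operatorname{Lip}(T_{\rho\nu}-T_{\rho\sigma})^2\,W_2^2(\mu,\rho),\tag{3}$$

$$L_\rho(\mu,\nu)-W\le2\Lambda^2\operatorname{Lip}(T_{\mu\rho}-\mathrm{id})^2\,W.\tag{4}$$

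The first bound is useful for distant targets and the second for nearby ones. The proof of (3) tests the coupling against the potential $\varphi_{\mu\sigma}+\varphi_{\rho\nu}-\varphi_{\rho\sigma}$. The residual is the increment of a small map between two nearby points.

### 3.2 The Rule and Its Computation

Assign to each target $\mu$ an anchor $\bar\mu$. Zero-temperature MALOT and crossed LOT are

$$D^0=\Big(\frac{L_{\bar\mu}^2+L_{\bar\nu}^2}{2}\Big)^{1/2},\qquad D^\times=\min\{L_{\bar\mu,\bar\nu},\,L_{\bar\mu},\,L_{\bar\nu}\}.\tag{5}$$

Both are symmetric, and $W_2\le D^\times\le D^0$ for every pair. Crossed LOT is a rule with $K^2$ charts.

**Algorithm 1** Crossed LOT.

1. Select $K$ anchors among the $n$ measures by farthest-point sampling, and record each nearest anchor $\bar\mu$.
2. Compute and store the map from every anchor to every measure.
3. For each requested pair, evaluate (2) with $(\rho,\sigma)=(\bar\mu,\bar\nu)$, $(\bar\mu,\bar\mu)$ and $(\bar\nu,\bar\nu)$. Return the smallest value.

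The maps between anchors are among those computed in step 2. The method therefore uses the same $nK$ solves as MALOT and only three comparisons per pair.

**Corollary 1** (Gaussian recovery). *Let the targets and anchors be Gaussians with covariance eigenvalues in $[1/\Lambda,\Lambda]$, and suppose that $W_2(\mu,\bar\mu)\le h$ for every target. Then $\mathcal E_2(D^\times)\le Ch^4$ and $\mathcal E_1(D^\times)\le Ch^3$, where $C$ depends only on $\Lambda$.*

### 3.3 Recovery on Hölder Densities

On $\mathcal F_s$ we measure proximity to an anchor by the *flux distance* $\|J_\mu-J_\rho\|_\infty$, where $J_\mu=\nabla\Delta^{-1}(\mu-1)$ is periodic. It requires a Poisson solve and no transport solve. Unlike $W_2$, it does not discount discrepancies confined to a small region.

**Theorem 2** (Hölder recovery). *Let $s>0$ be non-integer. Take anchors in $\mathcal F_s$, assign targets to nearest anchors in flux distance, and let $\delta^{s+1}$ be the flux covering radius of $\mathcal F_s$. Then*

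$$\begin{aligned}
\mathcal E_1(D^\times)&\le C\delta^{3s+1},&\qquad \mathcal E_2(D^\times)&\le C\delta^{4s+2},\\
\mathcal E_1(D^0)&\le C\delta^{\min\{3s+1,\,2s+2\}},&\qquad \mathcal E_2(D^0)&\le C\delta^{2s+2}.
\end{aligned}$$

*For every $K\ge2$, some bank of at most $K$ anchors has $\delta\le C(\log K)^{-1/d}$. The constants depend only on $d,s,B$.*

The two MALOT regimes have different worst pairs. For $s<1$, these pairs are about one covering radius apart. For $s>1$, they are a constant distance apart, and crossing reduces exactly this source of error. Farthest-point sampling attains the best covering radius of a candidate pool within a factor of two (Gonzalez, 1985).

## 4 Limits of Recovery from Finite Anchors

### 4.1 A Finite-Anchor Lower Bound

**Theorem 3** (Lower bounds). *Let $d\ge2$, $s\ge0$, $K\ge2$ and $\delta=(\log K)^{-1/d}$. There is $c=c(d,s,B)>0$ with the following properties.*

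*(a) Every rule on $\mathcal F_s$ with $K$ charts satisfies*

$$\mathcal E_1(D)\ge c\,\delta^{3s+1},\qquad \mathcal E_2(D)\ge c\,\delta^{4s+2}.$$

*(b) If the rule has endpoint weights, then also $\min\{\mathcal E_1(D),\mathcal E_2(D)\}\ge c\,\delta^{2s+2}$.*

*(c) The bound in (b) also holds for arbitrary weights, provided that all charts are LOT charts whose anchors are supported in $Q$ and have density at most $B$.*

Theorems 2 and 3 together prove Table 1, since $D^0$ satisfies the hypotheses of both (b) and (c). Part (c) locates the limitation of MALOT in the LOT charts: an oracle that picks the best such anchor for each pair has the same rate as $D^0$. Part (a) shows that longer compositions do not improve on crossing. Chains $\mu\to\rho_{k_1}\to\dots\to\rho_{k_r}\to\nu$ through $r$ anchors form at most $K^r$ charts, so for fixed $r$ only the constant changes.

The proof arranges $\exp(c\delta^{-d})$ densities as the rows and columns of an array. No chart is accurate on all four entries of a $2\times2$ subarray. With too few charts, the pigeonhole principle forces some chart to serve such a subarray. This last step is the rectangle argument of communication complexity (Yao, 1979).

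**Remark 1** (Densities without smoothness). *For $s=0$, the original MALOT guarantee is order-optimal for $\mathcal E_1$. The Benamou–Brenier formula along linear interpolation gives $W_2(\mu,\rho)\le\sqrt B\,\|J_\mu-J_\rho\|_{L^2(Q)}$. The fields $J_\mu$ are bounded in $H^1$, and an $H^1$ ball has $L^2$ entropy $O(\epsilon^{-d})$ (Birman & Solomjak, 1967). Hence $K$ anchors achieve $h\le C(\log K)^{-1/d}$, which matches part (a).*

### 4.2 Stress on Finite Data

The obstruction also affects average error. The raw stress of $D$ on a finite collection is $\{\sum(D-W_2)^2/\sum W_2^2\}^{1/2}$, with sums over unordered pairs.

**Corollary 2** (A linear number of anchors). *For $d\ge2$ and every even $n\ge6$, there are $n$ densities in $\mathcal F_0$ on which exact-map MALOT has raw stress at least $c(d,B)>0$ whenever $K\le n/4$. This holds for all absolutely continuous anchors and all endpoint weights.*

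On these data, MALOT needs a quadratic number of transport solves to reach small stress.

## 5 Conclusion

On Hölder densities, MALOT with suitably assigned anchors is more accurate than its covering bound suggests, but its exponent stops at twice that of the covering radius. Crossed LOT passes this limit with the same transports and is rate-optimal among rules built from couplings.

The upper bounds require non-integer smoothness. We do not know whether Theorem 3(c) holds without its assumption on the anchors. The lower bounds concern exact couplings and do not cover barycentric projections of split plans, with or without radial completion. We report no experiments.

## REFERENCES

M. Abdelgalil and T. T. Georgiou. The holonomy of optimal mass transport: The Gaussian-linear case. arXiv:2408.14707, 2024.

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

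Anonymous. Multi-anchor LOT: From local transport maps to global Wasserstein geometry. Submitted to ICLR, 2027.

M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2, 1967.

D. Cordero-Erausquin. Sur le transport de mesures périodiques. *Comptes Rendus de l'Académie des Sciences, Série I*, 329, 1999.

A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 172, 2023.

M. Giaquinta and L. Martinazzi. *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*. Edizioni della Normale, 2012.

N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proceedings of the Edinburgh Mathematical Society*, 54, 2011.

T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

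A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

G. Loeper. On the regularity of the polar factorization for time dependent maps. *Calculus of Variations and Partial Differential Equations*, 22, 2005.

T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Annals of Statistics*, 52, 2024. Numbering follows the May 2022 version of arXiv:2107.12364.

V. Maz'ya and T. Shaposhnikova. On pointwise interpolation inequalities for derivatives. *Mathematica Bohemica*, 124, 1999.

R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128, 1997.

C. Moosmüller and A. Cloninger. Linear optimal transport embedding: Provable Wasserstein classification for certain rigid transformations and perturbations. *Information and Inference*, 12, 2023.

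OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

F. Otto. The geometry of dissipative evolution equations: The porous medium equation. *Communications in Partial Differential Equations*, 26, 2001.

M. Rana, A. Tasissa, H. Cai, Y. Gavriyelov, and K. Hamm. Recovering Wasserstein distance matrices from few measurements. arXiv:2509.19250, 2025.

W. Wang, D. Slepčev, S. Basu, J. A. Ozolek, and G. K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *International Journal of Computer Vision*, 101, 2013.

X. Wang, Z. Zhang, and X. Zhou. Curvature bounds for the cost of coherence in conditional optimal transport. arXiv:2610.09738, 2026.

A. C. Yao. Some complexity questions related to distributive computing. In *Symposium on Theory of Computing*, 1979.

## A Recovery Proofs

### A.1 Excess Cost and Trial Potentials

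The following lemma is a form of the standard duality-gap estimate (Gigli, 2011; Manole et al., 2024). Put $\mathcal G_f(x,y)=2\{f(x)+f^*(y)-x\cdot y\}$.

**Lemma 1** (Trial potentials). *Let $f\in C^2(\mathbb R^d)$ satisfy $aI\preceq\nabla^2f\preceq a'I$ with $a>0$. For any two couplings $(X,Y)$ and $(X_0,Y_0)$ of the same pair of measures,*

$$\tfrac1{a'}\|Y-\nabla f(X)\|_2^2-\tfrac1a\|Y_0-\nabla f(X_0)\|_2^2\le\operatorname{ex}(X,Y)\le\tfrac1a\|Y-\nabla f(X)\|_2^2 .$$

*Proof.* The difference $\mathcal G_f(x,y)-|x-y|^2$ is a function of $x$ plus a function of $y$. Hence

$$\operatorname{ex}(X,Y)=\mathbb E\,\mathcal G_f(X,Y)-\min_\pi\mathbb E_\pi\mathcal G_f,\tag{6}$$

where $\pi$ ranges over couplings. The minimum lies between $0$ and $\mathbb E\,\mathcal G_f(X_0,Y_0)$. Taylor expansion of $f^*$ at $\nabla f(x)$ gives $|y-\nabla f(x)|^2/a'\le\mathcal G_f(x,y)\le|y-\nabla f(x)|^2/a$. □

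### A.2 Proof of Theorem 1 and Corollary 1

**One anchor.** Let $Z\sim\rho$, $X=T_{\rho\mu}(Z)$, $Y=T_{\rho\nu}(Z)$ and $Y_0=T_{\mu\nu}(X)$, and write $L=L_\rho(\mu,\nu)$. Put $\psi=\varphi_{\mu\rho}$, so that $Z=\nabla\psi(X)$, and define

$$\mathcal B(y,x)=\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x).$$

Optimality of $(Z,Y)$ gives $\mathbb E[Z\cdot Y]\ge\mathbb E[Z\cdot Y_0]$. Since $Y$ and $Y_0$ have the same law, $\mathbb E\mathcal B(Y,X)\le\mathbb E\mathcal B(Y_0,X)$. The Hessian bounds on $\psi$ then give the known stability estimate

$$L_\rho(\mu,\nu)\le\Lambda W_2(\mu,\nu).\tag{7}$$

Let $\ell_0=\operatorname{Lip}(T_{\mu\rho}-\mathrm{id})$ and $r(y,x)=\mathcal B(y,x)-|y-x|^2/2$. Then $|\nabla_yr|\le\ell_0|y-x|$. Integrating along the segment from $Y$ to $Y_0$ yields

$$\tfrac12(L^2-W^2)\le\mathbb E[r(Y_0,X)-r(Y,X)]\le\tfrac12\ell_0\|Y-Y_0\|_2\,(L+W).$$

Lemma 1 with $f=\varphi_{\mu\nu}$ gives $\|Y-Y_0\|_2^2\le\Lambda(L^2-W^2)$. Together these imply $L-W\le\Lambda\ell_0^2(L+W)$, and (7) proves (4).

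**Two anchors.** Now let $V\sim\sigma$, $X=T_{\sigma\mu}(V)$, $U=T_{\sigma\rho}(V)$ and $Y=T_{\rho\nu}(U)$. By (7), $\|U-X\|_2\le\Lambda W_2(\mu,\rho)$. Put $g=T_{\rho\nu}-T_{\rho\sigma}$ and $\ell=\operatorname{Lip}(g)$.

Suppose first that $\ell\le1/(2\Lambda)$. The function $f=\varphi_{\mu\sigma}+\varphi_{\rho\nu}-\varphi_{\rho\sigma}$ then satisfies $\nabla^2f\succeq I/(2\Lambda)$. Because $T_{\mu\sigma}(X)=V=T_{\rho\sigma}(U)$, we have $\nabla f(X)=V+g(X)$ and $Y=V+g(U)$. Lemma 1 gives

$$\operatorname{ex}(X,Y)\le2\Lambda\|g(U)-g(X)\|_2^2\le2\Lambda^3\ell^2W_2^2(\mu,\rho).\tag{8}$$

If $\ell>1/(2\Lambda)$, take $f=\varphi_{\rho\nu}$ instead. Then

$$\operatorname{ex}(X,Y)\le\Lambda^3\|U-X\|_2^2\le\Lambda^5W_2^2(\mu,\rho)\le4\Lambda^7\ell^2W_2^2(\mu,\rho).$$

This proves (3). □

**Gaussians.** The Brenier maps are affine, with positive definite linear part $S$ satisfying $S\Sigma_\mu S=\Sigma_\nu$. Testing this identity on an eigenvector of $S$ shows that the family is $\Lambda$-regular. Every affine $g$ satisfies $\operatorname{Lip}(g)\le\sqrt\Lambda\,\|g\|_{L^2(\rho)}$ for each $\rho$ in the family. With $\rho=\bar\mu$ and $\sigma=\bar\nu$, (7) therefore bounds both Lipschitz constants in Theorem 1 by $\Lambda^{3/2}h$. Thus $(D^\times)^2-W^2\le Ch^4$ and $D^\times-W\le C\min\{h^4/W,\,h^2W\}\le Ch^3$. □

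### A.3 Regularity and Anchor Coverage

In the rest of this appendix, $s>0$ is non-integer and constants depend on $d,s,B$. We use the following published results on the flat torus.

1. For densities bounded below and bounded in $C^s$, there is a unique transport map $\nabla\varphi$ with $\varphi$ convex and $\varphi-|x|^2/2$ periodic. Its inverse is the reverse transport map, and $\|\nabla\varphi-\mathrm{id}\|_{C^{1+s}}\le C$. This is Caffarelli's theory in periodic form (Cordero-Erausquin, 1999; Manole et al., 2024, Proposition 4 and Theorem 5).
2. Let $\mathbf A$ be uniformly elliptic and bounded in $C^\theta$, with $0<\theta<1$. Periodic solutions of $\operatorname{div}(\mathbf A\nabla w)=\operatorname{div}J$ satisfy $\|\nabla w\|_{C^\theta}\le C\|J\|_{C^\theta}$ and $\|\nabla w\|_{L^q}\le C_q\|J\|_{L^q}$ for $2\le q<\infty$. These are the Schauder and Calderón–Zygmund estimates, combined with the energy estimate (Giaquinta & Martinazzi, 2012, Chapters 5 and 7).
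3. A bounded subset of $C^{1+s}$ has entropy at most $C\epsilon^{-d/(1+s)}$ in the supremum norm, for $\epsilon\le1$ (Kolmogorov & Tikhomirov, 1959).

Apply the first result to the even extensions of $\mu,\nu\in\mathcal F_s$. By uniqueness, the map commutes with reflection in each face of $Q$, so it preserves the hyperplane containing that face. Its $i$th component increases in $x_i$, so it maps $Q$ into $Q$, and so does its inverse. It is therefore the Brenier map $T_{\mu\nu}$ on $Q$. The Hessian bounds for the map and its inverse show that $\mathcal F_s$ is $\Lambda$-regular.

Schauder's estimate for the Laplacian gives $\|J_\mu\|_{C^{1+s}}\le C$. The third result then supplies $K$ anchors with flux covering radius at most $C(\log K)^{-(s+1)/d}$. Their centers can be taken in $\mathcal F_s$ at the cost of a factor of two. This is the last assertion of Theorem 2.

Write $h=\delta^{s+1}$ for the flux covering radius. The next proof linearizes the Monge–Ampère equation, as in Loeper (2005).

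**Lemma 2** (Replacing a measure by its anchor). *For $\mu,\nu\in\mathcal F_s$, $\rho=\bar\mu$ and $2\le q<\infty$,*

$$\|T_{\mu\nu}-T_{\rho\nu}\|_{L^q(Q)}\le C_qh,\qquad \operatorname{Lip}(T_{\mu\nu}-T_{\rho\nu})+\operatorname{Lip}(T_{\nu\mu}-T_{\nu\rho})\le C\delta^s .$$

*Proof.* Put $w=\varphi_{\mu\nu}-\varphi_{\rho\nu}$ and $T_r=T_{\rho\nu}+r\nabla w$ for $0\le r\le1$. Each $T_r$ is a diffeomorphism of the torus. For a smooth periodic $\phi$, differentiate $\int\phi(T_r^{-1}y)\,\nu(y)\,dy$ in $r$ and integrate over $[0,1]$. The result is the weak form of

$$\operatorname{div}(\mathbf A\nabla w)=\mu-\rho=\operatorname{div}(J_\mu-J_\rho),\qquad \mathbf A=\int_0^1\nu(T_r)\det(\nabla T_r)\,(\nabla T_r)^{-1}\,dr .$$

The matrix $\mathbf A$ is uniformly elliptic and bounded in $C^\theta$ for $\theta=\min\{s,1/2\}$. The $L^q$ bound follows at once.

Interpolation between $L^\infty$ and $C^{1+s}$ gives $\|J_\mu-J_\rho\|_{C^\theta}\le C\delta^{1+s-\theta}$. Hence $\|\nabla w\|_{C^\theta}\le C\delta^{1+s-\theta}$. Since $\nabla w$ is bounded in $C^{1+s}$, a second interpolation gives

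$$\|\nabla^2w\|_\infty\le C\|\nabla w\|_{C^\theta}^{s/(1+s-\theta)}\le C\delta^s .$$

The inverse maps satisfy $\|T_{\nu\mu}-T_{\nu\rho}\|_\infty\le\Lambda\|\nabla w\|_\infty$. From $\nabla T_{\nu\mu}=(\nabla T_{\mu\nu})^{-1}\circ T_{\nu\mu}$, and the same formula for $\rho$, we obtain

$$\|\nabla T_{\nu\mu}-\nabla T_{\nu\rho}\|_\infty\le C\delta^s+C\delta^{(1+s-\theta)\min\{s,1\}}\le C\delta^s.\qquad\square$$

Taking $\nu=\rho$ gives three bounds that we use below:

$$W_2(\mu,\bar\mu)\le Ch,\qquad \|T_{\mu\bar\mu}-\mathrm{id}\|_{L^q(Q)}\le C_qh,\qquad \operatorname{Lip}(T_{\mu\bar\mu}-\mathrm{id})\le C\delta^s.\tag{9}$$

### A.4 Proof of Theorem 2

All separations are at most $\sqrt d$, so we may assume that $\delta$ is small. Let $\rho=\bar\mu$, $\sigma=\bar\nu$ and $W=W_2(\mu,\nu)$. If $W\le h$, then (4) and (9) give

$$L_\rho-W\le C\delta^{2s}h=C\delta^{3s+1}.\tag{10}$$

**Crossed LOT.** Lemma 2, applied to $\nu$ and its anchor, gives $\operatorname{Lip}(T_{\rho\nu}-T_{\rho\sigma})\le C\delta^s$. By (3) and (9),

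$$L_{\rho,\sigma}^2-W^2\le C\delta^{2s}h^2=C\delta^{4s+2}.$$

For $W>h$, division by $W$ gives $L_{\rho,\sigma}-W\le C\delta^{3s+1}$. For $W\le h$, use (10).

**MALOT.** By symmetry it suffices to bound $L_\rho$. Inequality (3) with both anchors equal to $\rho$ gives $L_\rho^2-W^2\le Ch^2$, which is the bound on $\mathcal E_2$.

It remains to bound $L_\rho-W$ when $W>h$. Let $Z\sim\rho$, $X=T_{\rho\mu}(Z)$ and $g=T_{\rho\nu}-\mathrm{id}$. By (9), the potential $f=\varphi_{\mu\rho}+\varphi_{\rho\nu}-|x|^2/2$ satisfies $\nabla^2f\succeq I/(2\Lambda)$. As in (8),

$$L_\rho^2-W^2\le2\Lambda\|g(Z)-g(X)\|_2^2 .$$

We estimate $\nabla g$ by pointwise interpolation (Maz'ya & Shaposhnikova, 1999). Take a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lfloor s\rfloor$ vanish. Comparing $\nabla g$ with its convolution at scale $r$ gives $|\nabla g|\le C(r^s+r^{-1}\mathcal Mg)$ for all $r>0$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Thus $|\nabla g|\le C(\mathcal Mg)^{s/(s+1)}$.

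Let $p=2(s+1)/s$ and $q=2(s+1)$, so that $1/p+1/q=1/2$. Since $\|g\|_{L^2}\le CW_2(\rho,\nu)\le CW$, the maximal inequality gives $\|\nabla g\|_{L^p}\le CW^{s/(s+1)}$. Each random vector $(1-r)Z+rX$, $0\le r\le1$, has density at most $B\Lambda^d$ on $Q$. Integration along these segments, Hölder's inequality and (9) yield

$$\|g(Z)-g(X)\|_2\le C\|\nabla g\|_{L^p}\|X-Z\|_q\le ChW^{s/(s+1)}.$$

Therefore $L_\rho-W\le Ch^2W^{(s-1)/(s+1)}$. For $s>1$ this is at most $Ch^2=C\delta^{2s+2}$. For $s<1$ it is at most $Ch^{(3s+1)/(s+1)}=C\delta^{3s+1}$, because $W>h$. Together with (10), this completes the proof. □

## B Lower-Bound Proofs

### B.1 Three Arrays of Densities

Let $\lambda$ be the uniform measure on $Q$, and let $Q'=[1/4,3/4]^d$. Fix $P,R\in C_c^\infty((0,1)^d)$ with

$$P(x)=x_1x_2,\qquad R(x)=x_1^2/2\qquad\text{near }Q'.$$

Fix a smooth $\chi\ge0$ of integral one, compactly supported in the interior of $Q'$. The field $\xi=(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ is divergence-free.

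In this appendix, $\delta=1/(2m)$ for an integer $m\ge1$. Tile $Q'$ by $N=m^d$ cells $Q_j=z_j+\delta Q$, and write $g_j(x)=g((x-z_j)/\delta)$ for any function $g$ supported in $Q$. We will fix a small $\beta>0$ and then a small $\varepsilon\in(0,\beta]$. Put $t=\varepsilon\delta^s$. Until Appendix B.4, constants do not depend on $\delta$ or $\varepsilon$.

Let $\mathcal A\subset\{1,2,3,4\}^N$ be a maximal set of words that pairwise differ in at least $5N/8$ positions. By Hoeffding's inequality, each word excludes at most a fraction $e^{-N/32}$ of all words. Hence $|\mathcal A|\ge e^{N/32}$. If $a\ne a'$ and $b\ne b'$ belong to $\mathcal A$, then

$$a_j\ne a_j'\ \text{ and }\ b_j\ne b_j'\quad\text{for at least }N/4\text{ indices }j.\tag{11}$$

For $a\in\mathcal A$, define

$$P_a=t\delta^2\sum_ja_jP_j,\qquad R_a=t\delta^2\sum_ja_jR_j .$$

Their derivatives of order $k$ are $O(t\delta^{2-k})$. Write $F_u=\mathrm{id}+\nabla u$ and $[u]=(F_u)_\#\lambda$. With $A=I+\beta e_1e_1^{\mathsf T}$, put

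$$H_a=\mathrm{id}+A^{-1}\nabla P_a,\qquad G_a=F_{\beta R}\circ H_a=F_{\beta R+P_a}.$$

The last equality holds because $F_{\beta R}(x)=Ax$ on $Q'$, while $H_a$ preserves each cell and is the identity outside $Q'$. For small $\beta$, all these maps are diffeomorphisms of $Q$ whose Jacobians are within $1/2$ of $I$. We use three arrays, indexed by $a,b\in\mathcal A$.

| Array | Rows | Columns |
|---|---|---|
| I | $[P_a]$ | $[R_b]$ |
| II | $[P_a]$ | $[\beta R]$ and $\lambda$ |
| III | $(H_a)_\#\lambda$ | $(G_b)_\#\lambda$ |

All these measures belong to $\mathcal F_s$. On $Q_j$, the density of $[P_a]$ is a rescaled copy of the density of $[ta_jP]$. The latter differs from one by a compactly supported function whose $C^k$ norms are $O(t)$. Thus the $k$th derivatives of $[P_a]-1$ are $O(t\delta^{-k})$, and interpolation bounds its $C^s$ norm by $Ct\delta^{-s}=C\varepsilon$. The same argument applies to $[R_b]$ and $(H_a)_\#\lambda$. Pushing forward by $F_{\beta R}$ gives the bound $C(\varepsilon+\beta)$. Every density equals one near the boundary, so reflection preserves these estimates.

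**Proposition 1** (No accurate rectangle). *For suitable $\beta$ and $\varepsilon$ depending only on $d,s,B$, the following holds for every $m$. Let $X,X'$ have the laws of two distinct rows of an array, and let $Y,Y'$ have the laws of two distinct columns, all on one probability space. The largest of the four row–column excess costs is at least*

- *$ct^4\delta^2$ in Array I;*
- *$ct^2\delta^2$ in Array II;*
- *$ct^2\delta^2$ in Array III, provided that the four vectors are Brenier images of one $Z\sim\rho$, where $\rho$ is supported in $Q$ and has density at most $B$.*

Each of the four vectors is the image of a uniform *label* under its defining diffeomorphism. The proof first shows that small excess cost forces the labels to be close.

**Lemma 3** (Labels). *Let $F,G$ be two of the maps above. Let $U,V\sim\lambda$, $X=F(U)$ and $Y=G(V)$, and suppose that $\operatorname{ex}(X,Y)\le\gamma^2$. If $\frac12I\preceq\nabla^2f\preceq2I$ and $\|G-\nabla f\circ F\|_\infty\le e$, then*

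$$\|Y-\nabla f(X)\|_2+\|U-V\|_2\le C(\gamma+e).$$

*Proof.* Lemma 1 with $(X_0,Y_0)=(F(U),G(U))$ gives $\|Y-\nabla f(X)\|_2^2\le2\gamma^2+4e^2$. Moreover, $|U-V|\le2|G(V)-G(U)|\le2|Y-\nabla f(X)|+2e$. □

### B.2 Rectangles for Arbitrary Couplings

We treat Arrays I and II together. Let $u=P_a$ and $u'=P_{a'}$. In Array I, put $(v,v',\kappa)=(R_b,R_{b'},t)$. In Array II, put $(v,v',\kappa)=(\beta R,0,\beta)$. In both cases $t\le\kappa$, and $w=v-v'$ satisfies

$$|\nabla^2w|\le C\kappa,\qquad|\nabla^3w|\le C\kappa/\delta,\qquad|\nabla^2v'|\le Ct .$$

Write $X=F_u(U)$ and $X'=F_{u'}(U')$, and let $Y\sim[v]$ and $Y'\sim[v']$. Suppose that all four excess costs are at most $\gamma^2$, where $0<\gamma\le\kappa t\delta$. We show that $\gamma\ge c\kappa t\delta$.

**Step 1: the labels are close.** For the pair $(X,Y)$, take $f=|x|^2/2+v-u$. Then

$$F_v-\nabla f\circ F_u=\nabla(v-u)-\nabla(v-u)\circ F_u=O(\kappa t\delta).$$

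The other three pairs are treated in the same way. For the two pairs containing $Y'$, the error is $O(t^2\delta)$. Apply Lemma 3, comparing both $U$ and $U'$ with the label of $Y'$. The trial potentials for $(X,Y)$ and $(X,Y')$ differ by $w$, so we obtain

$$\|U-U'\|_2\le C(\gamma+t^2\delta),\qquad\|Y-Y'-\nabla w(X)\|_2\le C\kappa t\delta.\tag{12}$$

**Step 2: first variation.** For signs $\eta_j$ to be chosen, let $\Xi=\sum_j\eta_j\xi_j$ and put

$$\zeta=(\nabla F_u\,\Xi)(U),\qquad\zeta'=(\nabla F_{u'}\,\Xi)(U').$$

Since $\Xi$ is divergence-free and compactly supported, every smooth $\phi$ satisfies

$$\mathbb E[\nabla\phi(X)\cdot\zeta]=\int\nabla(\phi\circ F_u)\cdot\Xi=0,\qquad\mathbb E[\nabla\phi(X')\cdot\zeta']=0.\tag{13}$$

Let $\Theta_r$ be the flow of $\Xi$, and set $X_r=F_u(\Theta_rU)$. Then $X_r$ has the law of $X$, with $|\dot X_r|\le C$ and $|\ddot X_r|\le C/\delta$. By (6), the function $\Psi(r)=\mathbb E\,\mathcal G_f(X_r,Y)$ satisfies $\Psi(r)\ge\Psi(0)-\gamma^2$. For $|r|\le\delta$, Step 1 gives $\mathbb E|\nabla f(X_r)-Y|\le C\delta$. Therefore

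$$\Psi''(r)=2\,\mathbb E\big[\dot X_r\cdot\nabla^2f(X_r)\dot X_r+(\nabla f(X_r)-Y)\cdot\ddot X_r\big]\le C .$$

Taylor expansion at $r=\pm\gamma$ shows that $|\Psi'(0)|\le C\gamma$. By (13), $\Psi'(0)=-2\mathbb E[Y\cdot\zeta]$. The same argument applies to all four pairs, and hence

$$\big|\mathbb E[(Y-Y')\cdot(\zeta-\zeta')]\big|\le C\gamma.\tag{14}$$

**Step 3: the leading term.** By (12), $\|\zeta-\zeta'\|_2\le Ct+C\|U-U'\|_2/\delta\le Ct$. Replacing $Y-Y'$ by $\nabla w(X)$ in (14) therefore costs at most $C\kappa t^2\delta$. By (13),

$$\mathbb E[\nabla w(X)\cdot(\zeta-\zeta')]=\mathbb E[(\nabla w(X')-\nabla w(X))\cdot\zeta'].$$

On the right, replacing $X=F_u(U)$ by $F_u(U')$ costs at most $C\kappa(\gamma+t^2\delta)$. Next,

$$\nabla w\circ F_{u'}-\nabla w\circ F_u=\nabla^2w\,\nabla(u'-u)+O(\kappa t^2\delta),$$

where the main term is $O(\kappa t\delta)$. Finally, $\zeta'=\Xi(U')+O(t)$. Combining these estimates gives

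$$\Big|\int\Xi\cdot\nabla^2w\,\nabla(u'-u)\Big|\le C(\gamma+\kappa t^2\delta).\tag{15}$$

On the support of $\xi_j$ we have $\nabla^2w=\kappa k_je_1e_1^{\mathsf T}$, where $k_j=b_j-b_j'$ in Array I and $k_j=1$ in Array II. There also $\partial_1(u'-u)=t\delta(a_j'-a_j)y_2$, with $y=(x-z_j)/\delta$. Since $\int y_2\,\partial_2\chi\,dy=-1$, cell $j$ contributes $\eta_j\kappa t\delta^{d+1}k_j(a_j-a_j')$ to the integral.

Choose the signs so that every contribution is nonnegative. By (11), the integral is at least $\kappa t\delta^{d+1}N/4=2^{-d-2}\kappa t\delta$. For small $\varepsilon$, inequality (15) forces $\gamma\ge c\kappa t\delta$. This proves the first two cases of Proposition 1. □

### B.3 Rectangles for LOT Charts

Constants may now depend on $\beta$. Put $(\Phi_1,\Phi_2,\Phi_3,\Phi_4)=(H_a,H_{a'},G_b,G_{b'})$, and write the four vectors as $X_i=\Phi_i(U_i)$. By Brenier's theorem, $Z=\nabla\psi_i(X_i)$ almost surely, where $\psi_i$ is convex on $\mathbb R^d$ and $|\nabla\psi_i|\le\sqrt d$.

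Suppose that the four excess costs are at most $\gamma^2$, and put $\theta=t+\gamma/(t\delta)$. We show that $\theta\ge c$, and we may assume that $\theta$ is small. For sufficiently small $\varepsilon$, this gives $\gamma\ge ct\delta/2$, as required.

**Step 1: the labels are close.** For $f=|x|^2/2+\beta R+P_b-P_a$,

$$\nabla f\circ H_a=G_a+\nabla(P_b-P_a)\circ H_a=G_b+O(t^2\delta).$$

The other three pairs satisfy the same estimate. By Lemma 3, the variable $\omega=\max_{i,l}|U_i-U_l|$ satisfies $\mathbb E\omega\le C\theta t\delta$.

**Step 2: selecting a cell.** For convex $\psi$, the essential oscillation of $\nabla\psi$ on a ball of radius $r$ is at most $Cr^{1-d}$ times the mass of $\Delta\psi$ on the concentric ball of radius $5r$.

To see this for smooth $\psi$, subtract the tangent plane at the center. The spherical mean $\bar\psi$ is then a convex function of the radius that vanishes at zero. Thus $\bar\psi(4r)\le4r\bar\psi'(4r)$, which is $Cr^{2-d}$ times the mass of $\Delta\psi$ within radius $4r$. Since $\psi$ is nonnegative and subharmonic, $\psi\le C\bar\psi(4r)$ within radius $2r$. Convexity then gives $|\nabla\psi|\le C\bar\psi(4r)/r$ within radius $r$. Mollification gives the general case.

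Let $o_{ij}$ be the essential oscillation of $\nabla\psi_i$ on $\Phi_i(Q_j)$. The balls of radius $C\delta$ about the points $\Phi_i(z_j)$ have bounded overlap, and $\Delta\psi_i$ has mass at most $C$ on their union. Hence $\sum_jo_{ij}\le C\delta^{1-d}\le CN\delta$. For the events $\Omega_j=\bigcup_i\{U_i\in Q_j\}$, we also have $\sum_j\mathbb E[\omega1_{\Omega_j}]\le4\mathbb E\omega$. By Markov's inequality and (11), some cell $j$ satisfies

$$a_j\ne a_j',\qquad b_j\ne b_j',\qquad\max_io_{ij}\le C\delta,\qquad\mathbb E[\omega1_{\Omega_j}]\le C\theta t\delta^{d+1}.\tag{16}$$

With positive probability, all four labels lie in $Q_j$. Otherwise $\omega\ge\delta/4$ almost surely on $\{U_1\in z_j+\delta Q'\}$, which contradicts (16) for small $\theta$. On each event $\{U_i\in Q_j\}$, the vector $Z$ lies almost surely in a set of diameter $C\delta$, and these four sets therefore intersect. So there is a point $z_*$ such that $\widetilde Z=Z-z_*$ satisfies $|\widetilde Z|\le C\delta$ almost surely on $\Omega_j$.

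**Step 3: two incompatible identities.** Apply the calculation in (13) to the Lipschitz function $\psi_i(x)-z_*\cdot x$. It gives

$$\mathbb E[\widetilde Z\cdot(\nabla\Phi_i\,\xi_j)(U_i)]=0 .$$

The field $\nabla\Phi_i\,\xi_j$ is supported in $Q_j$ and is $(C/\delta)$-Lipschitz. By (16), replacing $U_i$ by $U_1$ changes this expectation by at most $C\theta t\delta^{d+1}$.

Let $S=e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T}$. On the support of $\xi_j$,

$$\nabla\Phi_1-\nabla\Phi_2=t(a_j-a_j')A^{-1}S,\qquad\nabla\Phi_3-\nabla\Phi_4=t(b_j-b_j')S .$$

Moreover, $S\xi=(-\partial_1\chi,\partial_2\chi,0,\dots,0)$. Put $I_l=-\mathbb E[\widetilde Z_l\,(\partial_l\chi)_j(U_1)]$ for $l=1,2$. Subtracting the identities for $i=1,2$, and those for $i=3,4$, gives

$$\Big|\frac{I_1}{1+\beta}-I_2\Big|+|I_1-I_2|\le C\theta\delta^{d+1}.$$

Since $\beta>0$ is fixed, it follows that

$$|I_1|\le C\theta\delta^{d+1}.\tag{17}$$

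**Step 4: the density bound.** The map $\Phi_1$ preserves $Q_j$ and moves points by $O(t\delta)$, and $X_1$ has density $1+O(t)$. Replacing $U_1$ by $X_1$ and integrating by parts gives

$$I_1=\delta\int\chi_j\,d(\partial_{11}\psi_1)+O(t\delta^{d+1}).$$

A similar integration by parts gives $\int\chi_j\,d(\Delta\psi_1)=-\int(\nabla\psi_1-z_*)\cdot\nabla\chi_j\le C\delta^d$.

Let $\Gamma$ be the density of the absolutely continuous part of the positive semidefinite measure $\nabla^2\psi_1$. The Jacobian equation states that $\rho(\nabla\psi_1)\det\Gamma$ equals the density of $X_1$ almost everywhere on $Q$ (McCann, 1997). Hence $\det\Gamma\ge B^{-2}$, and Hadamard's inequality gives $\Gamma_{11}\ge B^{-2}(\operatorname{tr}\Gamma)^{1-d}$. Jensen's inequality for the probability density $\delta^{-d}\chi_j$ now yields

$$\int\chi_j\,d(\partial_{11}\psi_1)\ge B^{-2}\delta^d\Big(\delta^{-d}\int\chi_j\operatorname{tr}\Gamma\Big)^{1-d}\ge c\delta^d .$$

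Thus $I_1\ge(c-Ct)\delta^{d+1}$. Since $t\le\theta$, comparison with (17) gives $\theta\ge c$. This completes the proof of Proposition 1. □

### B.4 Proof of Theorem 3 and Corollary 2

Fix $\beta$ and $\varepsilon$ as in Proposition 1. Choose the smallest $m$ with $e^{m^d/32}>K^3$. Then $|\mathcal A|>K^3$, and $\delta$ is comparable to $(\log K)^{-1/d}$.

**Part (a).** Color each entry of Array I by a chart of smallest excess cost. By (1), that excess is at most $D^2-W_2^2$ at the entry. Fix $K+1$ rows. In each column, two of these rows have the same color. There are at most $K\binom{K+1}2\le K^3$ choices of a row pair and a color, so two columns make the same choice. This gives a rectangle of one color.

By Proposition 1, some entry has $D^2-W_2^2\ge ct^4\delta^2$. Coupling through a common label shows that $W_2\le Ct\delta$ throughout Array I. At that entry, therefore,

$$D-W_2\ge\sqrt{C^2t^2\delta^2+ct^4\delta^2}-Ct\delta\ge c't^3\delta .$$

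Substituting $t=\varepsilon\delta^s$ proves (a).

**Part (b).** For a row $\mu$ of Array II, let $e_k(\mu)$ be the sum of the excess costs of chart $k$ against the two columns. Endpoint weights satisfy $w_k\ge\alpha_k(\mu)/2$, so $\sum_k\alpha_k(\mu)e_k(\mu)\le4\mathcal E_2(D)$. Every row thus has a chart with $e_k(\mu)\le4\mathcal E_2(D)$. Since there are more than $K$ rows, two of them share such a chart. Proposition 1 gives $\mathcal E_2(D)\ge ct^2\delta^2\ge c'\delta^{2s+2}$. Finally, $D+W_2\le2\sqrt d$ implies $\mathcal E_1(D)\ge\mathcal E_2(D)/(2\sqrt d)$.

**Part (c).** Apply the coloring argument of (a) to Array III. It gives $\mathcal E_2(D)\ge ct^2\delta^2$, and the bound on $\mathcal E_1$ follows as in (b). □

**Stress.** Take $s=0$, so that $t=\varepsilon$, and choose $m$ with $|\mathcal A|\ge M=n/2$. The data consist of $M$ rows and $M$ columns of Array I. Let $e_*=c\delta^2$ be the threshold in Proposition 1.

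Say that an anchor *serves* a row if its excess cost is below $e_*$ on more than $2M/3$ columns. Two rows served by one anchor would share more than $M/3\ge1$ such columns, contradicting Proposition 1. Hence at least $M-K\ge M/2$ rows are served by no anchor. For each of these rows $\mu$, the inequality $w_k\ge\alpha_k(\mu)/2$ gives

$$\sum_{\text{columns}}(D^2-W_2^2)\ge e_*M/6 .$$

The sum of $D^2-W_2^2$ over all pairs is therefore at least $c\delta^2n^2$.

Put $\mathcal S=\sum(D-W_2)^2$. All Wasserstein distances in the collection are at most $C\delta$, so the Cauchy–Schwarz inequality gives $\mathcal S+C\delta n\sqrt{\mathcal S}\ge c\delta^2n^2$. Thus $\mathcal S\ge c'\delta^2n^2$, while $\sum W_2^2\le C\delta^2n^2$. This proves Corollary 2. □
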